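\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Flat Representations and the Complexity of the\\ Fairness-Performance Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pareto front of a fair representation problem gives the best prediction performance available at each level of total variation fairness. For two sensitive groups, Kozdoba, Perets and Mannor proved that optimal representations may be taken invertible, and used this to approximate the front by a non-convex program. They asked how well the computation can scale with the number $m$ of groups and the number $d$ of labels.

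We strengthen their theorem. For any number of groups, every representation is a post-processing of a \emph{flat} invertible representation with the same pairwise total variation distances, and no smaller class has this property. Consequently the front is exactly the value of a linear program, for every concave performance measure.

We then answer the scaling question. For fixed $m$ the exact front is computable in polynomial time. For unbounded $m$ it is NP-hard even with binary labels, at every fixed fairness level strictly between $0$ and $1$. For Lipschitz measures, an $\eps$-approximation takes time polynomial in $m$ and $(\Theta(1)/\eps)^{(d-1)/2}$ evaluations of the measure, up to logarithmic factors, and no deterministic algorithm can use fewer evaluations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A fair representation encodes data so that its distribution changes little from one sensitive group to another. Every predictor built on it inherits this guarantee, usually at some cost in performance. The least loss $E(\gamma)$ achievable at fairness level $\gamma$ defines the Fairness-Performance Pareto front, the benchmark against which representation learning methods can be judged.

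Kozdoba, Perets and Mannor \cite{kpm} showed that the front can be approached without training a representation model. Their main result, the Invertibility Theorem, concerns two groups. It states that a representation can be replaced, with no change in fairness and no increase in loss, by one in which each value has at most one parent in each group. The theorem does not restrict the proportions in which the two parents are mixed. These proportions remain variables of the resulting problem, MIFPO, which is therefore a concave minimisation, with an approximation parameter and possible local minima. The paper closes by asking how scalable the computation can be in the numbers of labels and groups, given the Bayes classifier and subject to controlled error.

In this paper we show that the mixing proportions can be eliminated. It suffices to use values $z$ that are \emph{equally likely in all the groups in which they occur}. We call an invertible representation of this kind flat. Its values are tuples of data points, at most one from each group, and the posterior of the label is determined by the tuple. Both loss and fairness are then linear in the weights of the tuples.

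In more detail, consider $m$ groups, $d$ labels and $N$ data points. The flat form gives an exact linear program with at most $(N/m+1)^m$ variables. For two groups it is a single minimum cost flow problem. The growth with $m$ cannot be avoided: an exact deterministic algorithm may need $(N/m)^m$ evaluations of the performance measure. The problem is also NP-hard for the Brier score with just two labels, at every fixed $0<\gamma<1$. This hardness comes from relaxing the fairness constraint, since with two labels the case $\gamma=0$ is solved by sorting.

Approximation behaves differently. For Lipschitz measures we find a $\gamma$-fair, $\eps$-optimal representation in time about $Nm^2(C/\eps)^{(d+3)/2}$, and we prove a lower bound of $(c/\eps)^{(d-1)/2}$. In terms of the size of the representation and the number of evaluations, the exponents in the two bounds coincide. When both $m$ and $d$ are unbounded, the log loss front is NP-hard to approximate within any additive constant.

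Our contributions are thus: \textbf{(a)} a strengthening of the Invertibility Theorem that holds for any number of groups and identifies the undominated representations exactly; \textbf{(b)} an exact linear program for the front, and an approximation scheme polynomial in the number of groups; \textbf{(c)} lower bounds that nearly match both methods, including NP-hardness for binary labels.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:structure} contains the structure theorem, Section \ref{sec:opt} the algorithms, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conclusion} concludes. The proofs are in the Supplementary Material.

\section{Literature and Prior Work}
\label{sec:lit}

The closest work is \cite{kpm}, whose setting we adopt. Besides the results described above, it observes that for two groups the problem becomes linear at $\gamma=0$.

Perfect fairness is well understood for any number of groups. Strack and Yang \cite{sy} characterise the most informative signals that are independent of a protected attribute, and the case $\gamma=0$ of our Theorem \ref{thm:flat} is essentially their result. Xu and Zhao \cite{xz} reduce general privacy constraints to finding the undominated signals about the attribute alone, and find these for ex-post and posterior-mean constraints. We solve the problem for pairwise total variation. Our tool is the classical decomposition of an $L_1$ metric into cuts \cite{dl}. The staircase mechanisms of \cite{kov} play a similar extremal role in local differential privacy.

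Linear programs for relaxed fairness are known in several settings. Xian, Yin and Zhao \cite{xyz} treat classification accuracy with many groups and classes. Generali Lince et al.\ \cite{gl} reduce squared loss regression with two groups and a total variation penalty to optimal transport. Their solutions either merge two predictions or leave both unchanged, which is the flat form in that case. Rassouli and G\"und\"uz \cite{rg} obtain a linear program for a privacy-utility trade-off under a different, averaged, total variation measure. Our approximation scheme combines a program of the type in \cite{xyz} with Dudley's approximation of convex bodies \cite{dudley}.

For the Brier score at $\gamma=0$, the problem is that of Wasserstein barycenters. These are computable in polynomial time in fixed dimension \cite{ab1}, are NP-hard in general \cite{ab2}, and admit an approximation scheme \cite{wx}. Theorem \ref{thm:binary} shows that the first of these results fails for $0<\gamma<1$, already in dimension one. Its proof is in the spirit of the hardness results for quadratic programs with one concave direction \cite{pv,matsui}. NP-hardness of the related privacy funnel and information bottleneck problems is proved in \cite{bv}.

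\section{Structure of Fair Representations}
\label{sec:structure}

Section \ref{sec:setting} fixes the notation, Section \ref{sec:plans} defines flat representations, and Section \ref{sec:flat} states the structure theorem.

\subsection{Problem Setting}
\label{sec:setting}

The features $X$ take values in a standard Borel space $\mathcal X$, the sensitive attribute $A$ in $[m]$, and the label $Y$ in $[d]$, where $m,d\ge2$. Write $U=(X,A)$ and $\alpha_a=\PP(A=a)>0$. Let $\beta_a$ be the law of $U$ given $A=a$, a measure on $S_a=\mathcal X\times\{a\}$. The Bayes classifier is $\rho_u=\PP(Y=\cdot\mid U=u)$, a point of the simplex $\Delta_d\subset\RR^d$. An instance is \emph{finite} if every $\beta_a$ is finitely supported. In that case $S_a$ denotes the support, $N=\sum_a|S_a|$, and $\beta(u)=\beta_a(u)$ for $u\in S_a$.

A \emph{representation} is a random variable $Z$, with values in a standard Borel space, that is independent of $Y$ given $U$. Let $\mu_a$ be its law given $A=a$, and set
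\[
D_{ab}(Z)=\norm{\mu_a-\mu_b}_{TV},\qquad D(Z)=\max_{a,b}D_{ab}(Z).
\]
We call $Z$ \emph{$\gamma$-fair} if $D(Z)\le\gamma$. Equivalently, every binary decision based on $Z$ has a statistical parity gap of at most $\gamma$ between any two groups.

A \emph{performance measure} is a continuous concave function $h:\Delta_d\to\RR$. The loss of $Z$ and the Pareto front are
\[
R_h(Z)=\EE\, h\big(\PP(Y=\cdot\mid Z)\big),\qquad E(\gamma)=\inf\{R_h(Z):D(Z)\le\gamma\}.
\]
For $m=2$ these are the definitions of \cite{kpm}. We call $h$ \emph{Lipschitz} if $|h(p)-h(q)|\le\norm{p-q}_{TV}$. This covers the Bayes risk of every loss with values in $[0,1]$, including the classification error and the Brier score $h(p)=\frac12(1-\norm p_2^2)$. The log loss corresponds to the Shannon entropy $h=H$. Logarithms are natural.

\subsection{Plans and Flat Representations}
\label{sec:plans}

A \emph{tuple} is a family $\sigma=(u_a)_{a\in I}$, where $I=I(\sigma)$ is a nonempty subset of $[m]$ and $u_a\in S_a$. Put
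\[
\alpha(I)=\sum_{a\in I}\alpha_a,\qquad \rho_\sigma=\frac1{\alpha(I)}\sum_{a\in I}\alpha_a\rho_{u_a}.
\]

\begin{definition}
A \emph{plan} is a measure $\pi$ on tuples such that $\pi\{a\in I,\ u_a\in C\}=\beta_a(C)$ for every $a$ and every measurable $C\subseteq S_a$. Its \emph{flat representation} $Z_\pi$ is defined as follows. Given $A=a$, the pair $(Z_\pi,U)$ has the law of $(\sigma,u_a)$, where $\sigma$ is drawn from the restriction of $\pi$ to $\{a\in I\}$.
\end{definition}

A flat representation is invertible, since the parents of $\sigma$ are its coordinates. Its law is $\alpha(I)\pi(d\sigma)$, and given $Z_\pi=\sigma$ we have $U=u_a$ with probability $\alpha_a/\alpha(I)$. Hence
\begin{equation}
\label{eq:linear}
D_{ab}(Z_\pi)=1-\pi\{a,b\in I\},\qquad R_h(Z_\pi)=\int\alpha(I)\,h(\rho_\sigma)\,\pi(d\sigma).
\end{equation}

\subsection{The Flat Invertibility Theorem}
\label{sec:flat}

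Write $Z\preceq Z'$ if $Z$ is a post-processing of $Z'$. This means that for some randomised map $G$, which sees only $Z'$, the pair $(U,G(Z'))$ has the law of $(U,Z)$.

\begin{theorem}[Flat Invertibility]
\label{thm:flat}
Let the number of groups be arbitrary.
\begin{enumerate}
\item[(i)] For every representation $Z$ there is a plan $\pi$ such that
\[
Z\preceq Z_\pi\qquad\text{and}\qquad D_{ab}(Z_\pi)=D_{ab}(Z)\ \text{ for all }a,b.
\]
In particular $R_h(Z_\pi)\le R_h(Z)$, simultaneously for all labels $Y$ and all performance measures $h$.
\item[(ii)] If $Z_\pi\preceq Z'$ and $D_{ab}(Z')\le D_{ab}(Z_\pi)$ for all $a,b$, then $Z'\preceq Z_\pi$. If moreover $Z'=Z_{\pi'}$, then $\pi'=\pi$.
\end{enumerate}
\end{theorem}

For $m=2$, part (i) contains the Invertibility Theorem of \cite{kpm}. Part (ii) says that the canonical form cannot be narrowed further: a class of representations with property (i) must contain every $Z_\pi$, up to equivalence.

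It is suggested in \cite{kpm} that two parents per value should also suffice for multi-valued attributes. In fact all $m$ can be needed. Suppose that each value of a discrete $Z$ has parents in at most $r$ groups. Then $\sum_{b\ne a}\min(\mu_a(z),\mu_b(z))\le(r-1)\mu_a(z)$, and summing over $z$ gives $D(Z)\ge1-\frac{r-1}{m-1}$.

\section{The Model Independent Linear Program}
\label{sec:opt}

We first compute the front exactly, and then give an approximate algorithm for many groups. Instances are finite unless stated otherwise, and $h$ is accessed through evaluations.

\subsection{Definition and Exactness}

\textbf{Variables:} There is one variable $\pi(\sigma)\ge0$ for each tuple. Their number is $\prod_a(|S_a|+1)-1\le(N/m+1)^m$.

\textbf{Objective and Constraints:}
\begin{equation}
\label{eq:lp}
\begin{aligned}
\text{minimise}\quad&\sum_\sigma\alpha(I)h(\rho_\sigma)\,\pi(\sigma)\\
\text{subject to}\quad&\sum_{\sigma\ni u}\pi(\sigma)=\beta(u)\ \ \text{for all }u,\qquad
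\sum_{\sigma:\,a,b\in I}\pi(\sigma)\ge1-\gamma\ \ \text{for all }a<b.
\end{aligned}
\end{equation}

\begin{theorem}
\label{thm:lp}
For every performance measure and every $\gamma\in[0,1]$, the value of \eqref{eq:lp} is $E(\gamma)$. The front is convex and piecewise linear, and each of its points is attained by a flat representation with at most $N+\binom m2$ values.
\end{theorem}

For fixed $m$ the program has polynomial size, whatever the number of labels. For two groups, eliminating the tuples of length one gives
\[
E(\gamma)=E(1)+\min_\pi\sum_{u\in S_1,\,v\in S_2}\pi(u,v)\big[h(\alpha_1\rho_u+\alpha_2\rho_v)-\alpha_1h(\rho_u)-\alpha_2h(\rho_v)\big].
\]
Here $\pi\ge0$ has mass $1-\gamma$ and marginals bounded by $\beta_1,\beta_2$. This is a partial transport problem, solvable by minimum cost flow. It also follows that MIFPO has no approximation error once it has three values per pair of parents, and that the flow gives its global optimum.

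\subsection{The Algorithm for Many Groups}

Below, $C$ and $c$ are positive absolute constants, and $\tilde O$ hides a fixed power of $\log(1/\eps)$.

\textbf{Step 1:} Approximate $h$ from above by the minimum of a finite set $Q$ of linear functions. The set $Q$ will be the representation space. It depends on neither the data nor $\gamma$.

\textbf{Step 2:} Over representations with values in $Q$, minimise the linear loss plus a penalty for unfairness, using mirror descent.

\textbf{Step 3:} Contract the group distributions towards one another until the fairness constraint holds exactly.

\begin{theorem}
\label{thm:alg}
Let $h$ be Lipschitz, $\gamma\in[0,1]$ and $0<\eps\le\frac12$. The algorithm is deterministic, and returns a number $\hat E$ and a $\gamma$-fair representation $Z$ with at most $(C/\eps)^{(d-1)/2}$ values, such that
\[
E(\gamma)\le R_h(Z)\le\hat E\le E(\gamma)+\eps .
\]
It uses $\tilde O\big((C/\eps)^{(d-1)/2}\big)$ evaluations of $h$ and $\tilde O\big(Nm^2(C/\eps)^{(d+3)/2}\big)$ arithmetic operations.

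For the log loss the same holds with $d+1$ in place of $d$. For the Brier score, the displayed guarantee can also be obtained in $Nm^2d^{O(1/\eps)}$ operations.
\end{theorem}

Given the Bayes classifier, arbitrary distributions reduce to finite ones by sampling.

\begin{lemma}
\label{lem:sample}
Let $h$ be Lipschitz, $0<\eps,\delta\le\frac12$, and let the $\beta_a$ be arbitrary. Replace each $\beta_a$ by the empirical measure of at least $(C/\eps)^{(d+3)/2}\log\frac m{\eps\delta}$ independent samples. With probability at least $1-\delta$, the front changes by at most $\eps$ at every $\gamma$.
\end{lemma}

\section{Lower Bounds}
\label{sec:lower}

Our first bound is unconditional. It shows that the exponent $m$ in \eqref{eq:lp} and the exponent $(d-1)/2$ in Theorem \ref{thm:alg} are both optimal.

\begin{theorem}
\label{thm:query}
Let $d\ge3$, $m=d-1$ and $0<\eps\le\frac15$. Consider algorithms that are given the instance and may evaluate an unknown Lipschitz performance measure.
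\begin{enumerate}
\item[(i)] For every multiple $N$ of $m$ there is an instance on which a deterministic algorithm needs $(N/m)^m$ evaluations to compute $E(0)$.
\item[(ii)] There is an instance with $N=O(d/\sqrt\eps)$ on which a deterministic algorithm needs $(c/\eps)^{(d-1)/2}$ evaluations to compute $E(0)$ within $\eps$. A randomised algorithm with success probability $2/3$ needs $(c/\eps)^{(d-2)/2}$.
\item[(iii)] There are an instance and a Lipschitz $h$ such that, for every $\gamma$, each representation of loss at most $E(\gamma)+\eps$ has at least $(c/\eps)^{(d-1)/2}$ values.
\end{enumerate}
\end{theorem}

We next turn to explicit measures. With binary labels, $E(0)$ is attained by matching equal quantiles of $\rho_U$ across the groups \cite{sy}, and $E(1)=\EE h(\rho_U)$. Between these two endpoints the front is intractable.

\begin{theorem}
\label{thm:binary}
Fix a rational $\gamma\in(0,1)$, let $d=2$, and let $h$ be the Brier score. Given a finite instance with rational data and a rational threshold, it is NP-hard to decide whether $E(\gamma)$ is at most the threshold.
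\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, the dependence on $1/\eps$ in Theorem \ref{thm:alg} cannot be made polylogarithmic even for two labels. Finally, the scheme for the Brier score, which is polynomial in both $m$ and $d$ for fixed $\eps$, has no counterpart for the log loss.

\begin{theorem}
\label{thm:log}
Fix $\gamma\in[0,1)$, let $h=H$, and let $m$ and $d$ be part of the input. It is NP-hard to approximate $E(\gamma)$ within any additive constant.
\end{theorem}

\section{Conclusions, Limitations, And Future Work}
\label{sec:conclusion}

Under pairwise total variation constraints, the undominated representations are exactly the flat ones. This makes the Pareto front a linear program. Exact computation is efficient when the number of groups is bounded, while a bounded number of labels gives efficient approximation only.

Our results assume access to the Bayes classifier and allow the representation to use $A$, as in the question of \cite{kpm}. They are theoretical, and we report no experiments. The exponent $(d-1)/2$ is sharp for representation size and for deterministic evaluations, while the exponent in our running time is larger by $2$. For continuous data, combining Lemma \ref{lem:sample} with Theorem \ref{thm:alg} gives the exponent $d+3$ in the running time. We do not know whether this can be lowered to $d/2+O(1)$.

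\appendix
\section*{Supplementary Material}

\section{Proof Of Theorems \ref{thm:flat} and \ref{thm:lp}}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
\textbf{Part (i).} Let $\lambda=\sum_a\mu_a$ and $f_a=d\mu_a/d\lambda$. Let $K_a(\cdot\mid z)$ be a regular conditional law of $U$ given $Z=z$, $A=a$. Consider the measure
\[
\lambda(dz)\,dt\,\prod_{a=1}^mK_a(du_a\mid z)\qquad\text{on the set }\{0<t<\max_af_a(z)\}.
\]
Put $I=\{a:f_a(z)>t\}$ and $\sigma=(u_a)_{a\in I}$. Let $\Pi$ be the induced measure on pairs $(z,\sigma)$, and let $\pi$ be its second marginal. Integrating out $t$ gives, for measurable $B$ and $C$,
\begin{equation}
\label{eq:joint}
\Pi\{z\in B,\ a\in I,\ u_a\in C\}=\int_Bf_a(z)K_a(C\mid z)\,\lambda(dz)=\PP(Z\in B,\,U\in C\mid A=a).
\end{equation}
Taking $B$ to be the whole space shows that $\pi$ is a plan. Similarly,
\[
\pi\{a,b\in I\}=\int\min(f_a,f_b)\,d\lambda=1-D_{ab}(Z),
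\]
so all distances are preserved, by \eqref{eq:linear}.

Disintegrate the finite measure $\Pi$ as $\pi(d\sigma)G(dz\mid\sigma)$. By the definition of $Z_\pi$, the left side of \eqref{eq:joint} equals $\PP(G(Z_\pi)\in B,\,U\in C\mid A=a)$. Thus $Z\preceq Z_\pi$. Both representations are independent of $Y$ given $U$, so $(Y,G(Z_\pi))$ has the law of $(Y,Z)$. The posterior of $Y$ given $G(Z_\pi)$ is a conditional expectation of its posterior given $Z_\pi$. Jensen's inequality now gives $R_h(Z_\pi)\le R_h(Z)$.

\textbf{Part (ii).} Post-processing cannot increase total variation, so $Z'$ and $Z_\pi$ have the same distances. By part (i), $Z'\preceq Z_{\pi'}$ for a plan $\pi'$ that also has these distances. It therefore suffices to prove $\pi'=\pi$ whenever $Z_\pi\preceq Z_{\pi'}$ and the distances agree.

Let $G$ be the post-processing, put $\Pi(d\sigma',d\sigma)=\pi'(d\sigma')G(d\sigma\mid\sigma')$, and write $I'=I(\sigma')$. Under the restriction of $\Pi$ to $\{a\in I'\}$, the pair $(u'_a,\sigma)$ has the law of $(U,Z_\pi)$ given $A=a$. Since $U$ is almost surely a coordinate of $Z_\pi$, the tuple $\sigma'$ is a sub-tuple of $\sigma$, $\Pi$-almost everywhere. The same equality of laws gives
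\[
\Pi\{a\in I',\,b\in I\}=\pi\{a,b\in I\}=\pi'\{a,b\in I'\}=\Pi\{a\in I',\,b\in I'\}.
\]
Hence, almost everywhere, $a\in I'$ and $b\in I$ imply $b\in I'$. As $I'$ is nonempty, $\sigma'=\sigma$. So $\pi$ and $\pi'$ agree on each set $\{a\in I\}$, and these sets cover all tuples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
By \eqref{eq:linear}, the feasible points of \eqref{eq:lp} are the plans of $\gamma$-fair flat representations, and the objective is their loss. By Theorem \ref{thm:flat}(i) the value is $E(\gamma)$. The program is bounded, and the product of the $\beta_a$ is feasible. A basic optimal solution has at most $N+\binom m2$ nonzero entries, the number of constraints. The value of a linear minimisation problem is convex and piecewise linear in its right-hand side.
\end{proof}

\section{Proof Of Theorem \ref{thm:alg} and Lemma \ref{lem:sample}}

Call a finite set $Q\subset[0,B]^d$ an \emph{$\eps$-envelope} of $h$ if
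\[
h(p)\le\min_{g\in Q}\ip gp\le h(p)+\eps\qquad\text{for all }p\in\Delta_d.
\]
A concave function attains its minimum at a vertex. After subtracting this minimum, we may assume that a Lipschitz $h$ takes values in $[0,1]$.

The three constructions below are, respectively, a version of Dudley's argument \cite{dudley}, the square root grid familiar from universal coding, and Maurey's sampling argument.

\begin{lemma}
\label{lem:envelope}
Let $0<\eps\le\frac12$.
\begin{enumerate}
\item[(a)] A Lipschitz $h$ with values in $[0,1]$ has an $\eps$-envelope with $B=O(d)$ and at most $(4e/\sqrt\eps)^{d-1}$ elements. Each element is computable with $\mathrm{poly}(d,\log\frac1\eps)$ evaluations and operations.
\item[(b)] The entropy has an explicit $3\eps$-envelope with $B=\log(4d^2/\eps)$ and at most $(2e/\sqrt\eps)^d$ elements.
\item[(c)] The Brier score has an explicit $\eps$-envelope with $B=1$ and at most $d^{\lceil1/\eps\rceil}$ elements.
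\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} Put $k=d-1$ and identify $\Delta_d$ with $P=\{p\in\RR^k_{\ge0}:\sum p_i\le1\}$. On $P$ the function $h$ is $1$-Lipschitz for $\norm\cdot_1$. Let
\[
\mathcal W=\{\sqrt\eps\,j-\mathbf 1:\ j\in\mathbb Z^k_{\ge0},\ \norm j_1\le3k/\sqrt\eps\},\qquad
|\mathcal W|=\binom{\lfloor3k/\sqrt\eps\rfloor+k}k\le(4e/\sqrt\eps)^k.
\]
For $w\in\mathcal W$, let $p_w$ maximise $h(p)+\ip wp-\frac k2\norm p_2^2$ over $P$, and put $s_w=kp_w-w$. Then $\norm{s_w}_\infty\le4k$. By the optimality condition, $\ell_w(p)=h(p_w)+\ip{s_w}{p-p_w}$ satisfies $\ell_w\ge h$ on $P$.

Let $p$ be an interior point of $P$ and let $s\in[-1,1]^k$ be a supergradient of $h$ at $p$. The vector $v=kp-s$ has $v+\mathbf 1\ge0$ and $\norm{v+\mathbf 1}_1\le3k$. Rounding down gives $w\in\mathcal W$ with $\norm{v-w}_2^2\le k\eps$. We have $v-w=k(p-p_w)+(s_w-s)$ and $h(p_w)\le h(p)+\ip s{p_w-p}$. Using $4\ip xy\le\norm{x+y}_2^2$,
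\[
\ell_w(p)-h(p)\le\ip{s_w-s}{p-p_w}\le\frac{\norm{v-w}_2^2}{4k}\le\frac\eps4 .
\]
By continuity, $\min_w\ell_w\le h+\eps/4$ on all of $P$.

The ellipsoid method maximises a $\Lambda$-Lipschitz concave function on $P$ within $\xi$, deterministically, with $\mathrm{poly}(k,\log(\Lambda/\xi))$ evaluations and operations \cite{gls}. The objective defining $p_w$ is strongly concave, so this yields $\tilde s$ with $\norm{\tilde s-s_w}_\infty\le\eps/8$. A second maximisation yields an upper bound $\tilde c$ on $\max_P(h-\ip{\tilde s}\cdot)$, accurate to $\eps/8$. Then $\tilde\ell=\ip{\tilde s}\cdot+\tilde c$ satisfies $h\le\tilde\ell\le\ell_w+3\eps/8$. The values of $\tilde\ell$ at the $d$ vertices lie in $[0,8k+2]$ and form the required vector $g$.

\textbf{(b)} For each positive integer vector $j$ with $\norm j_1\le2d/\sqrt\eps$, put $q_y=j_y^2/\norm j_2^2$ and $g_y=-\log q_y$. The bounds on $|Q|$ and $B$ follow, and $\ip gp=H(p)+\mathrm{KL}(p\|q)$. Given $p$, choose $j_y=\lfloor\sqrt{dp_y/\eps}\rfloor+1$, which is admissible since $\sum_y\sqrt{p_y}\le\sqrt d$. With $v_y=\eps j_y^2/d$ we have $0\le\sqrt{v_y}-\sqrt{p_y}\le\sqrt{\eps/d}$. Therefore
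\[
\mathrm{KL}(p\|q)\le\sum_y\Big(p_y\log\frac{p_y}{v_y}-p_y+v_y\Big)\le3\sum_y(\sqrt{v_y}-\sqrt{p_y})^2\le3\eps .
\]
The first step uses $\log\norm v_1\le\norm v_1-1$. The second uses $2t^2\log t-t^2+1\le(1-t)^2(1+2t)$ at $t=\sqrt{p_y/v_y}\le1$.

\textbf{(c)} Let $q$ range over the empirical distributions of $\lceil1/\eps\rceil$ labels, and put $g_y=\frac12\norm{q-e_y}_2^2$. Then $\ip gp=h(p)+\frac12\norm{p-q}_2^2$. If the labels are drawn independently from $p$, then $\EE\norm{p-q}_2^2\le\eps$.
\end{proof}

Let $Q$ be an $\eps$-envelope, and $K=|Q|$. For a representation $T$ with values in $Q$, define $L(T)=\EE\ip T{\rho_U}$ and $E_Q(\gamma)=\inf\{L(T):D(T)\le\gamma\}$. Then
\begin{equation}
\label{eq:sandwich}
R_h(T)\le L(T),\qquad E(\gamma)\le E_Q(\gamma)\le E(\gamma)+\eps .
\end{equation}
The first two inequalities hold because $L(T)=\EE\ip T{\PP(Y=\cdot\mid T)}$. For the last, post-process any $Z$ by sending $z$ to the $g\in Q$ that minimises $\ip g{\PP(Y=\cdot\mid Z=z)}$.

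\begin{proof}[Proof of Theorem \ref{thm:alg}]
Step 1 is Lemma \ref{lem:envelope}.

\textbf{Step 2.} Identify $T$ with its kernel $(T_u)_u$, where $T_u$ is a distribution on $Q$. The function
\[
F(T)=L(T)+B\,(D(T)-\gamma)_+
\]
is convex, and $\min F\le E_Q(\gamma)$. Use the norm $\norm T^2=\sum_u\beta(u)\norm{T_u}_1^2$ and the mirror map $\sum_u\beta(u)\sum_gT_u(g)\log T_u(g)$. This map is $1$-strongly convex by Pinsker's inequality, and its range has length $m\log K$.

The gradient of $L$ has entries $\beta(u)\alpha_a\ip g{\rho_u}$ for $u\in S_a$, so its dual norm is at most $B$. The function $D$ has a subgradient supported on a farthest pair of groups, with entries of absolute value at most $\beta(u)/2$, so of dual norm at most $1$. With subgradients bounded by $2B$, the best of $t$ iterates of mirror descent has error at most $2B\sqrt{2m\log K/t}$ \cite{bt}. After $O(B^2m\eps^{-2}\log K)$ iterations we thus have $T$ with $F(T)\le E_Q(\gamma)+\eps$. Computing all the $\ip g{\rho_u}$ takes $O(NKd)$ operations, and an iteration takes $O((N+m^2)K)=O(NmK)$.

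\textbf{Step 3.} If $D(T)\le\gamma$, put $Z=T$. Otherwise write $D=D(T)$, let $\mu_a$ be the group laws of $T$, and set
\[
\mu'_a=\mu_1+\frac\gamma D(\mu_a-\mu_1).
\]
These distributions have pairwise distances at most $\gamma$, and $\norm{\mu'_a-\mu_a}_{TV}\le D-\gamma$. In group $a$, obtain $Z$ from $T$ by a maximal coupling of $\mu_a$ and $\mu'_a$. That is, keep $g$ with probability $\min(1,\mu'_a(g)/\mu_a(g))$, and otherwise redraw it proportionally to $(\mu'_a-\mu_a)_+$. The value changes with probability at most $D-\gamma$. In both cases $Z$ is $\gamma$-fair and $L(Z)\le F(T)$.

Return $Z$ and $\hat E=L(Z)$. By \eqref{eq:sandwich}, $E(\gamma)\le R_h(Z)\le\hat E\le E(\gamma)+2\eps$. It remains to rescale $\eps$, insert the values of $K$ and $B$ from Lemma \ref{lem:envelope}, and absorb powers of $d$ into $C^{(d-1)/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Take $Q$ from Lemma \ref{lem:envelope}(a). Then $E_Q(\gamma)$ is the minimum of $\sum_a\alpha_a\mathrm{OT}(\beta_a,\mu_a)$ over distributions $\mu_a$ on $Q$ with pairwise distances at most $\gamma$. Here $\mathrm{OT}$ denotes optimal transport with cost $\ip g{\rho_u}\in[0,B]$. By Kantorovich duality,
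\[
\mathrm{OT}(\beta,\mu)=\max_{\psi\in[0,B]^Q}\Big[\sum_g\psi_g\mu(g)+\int\min_g\big(\ip g{\rho_u}-\psi_g\big)\,\beta(du)\Big].
\]
The integrand is bounded by $B$ in absolute value and is $1$-Lipschitz in $\psi$ for the maximum norm. Apply Hoeffding's inequality to each group and each point of an $\eps/4$-net of $[0,B]^Q$. With $O\big(B^2\eps^{-2}(K\log\frac B\eps+\log\frac m\delta)\big)$ samples per group, all the integrals change by at most $\eps$, with probability at least $1-\delta$. Then $E_Q$ changes by at most $\eps$ at every $\gamma$, and $E$ by at most $2\eps$, by \eqref{eq:sandwich}. Rescale $\eps$.
\end{proof}

\section{Proof Of Theorem \ref{thm:query}}

The idea is to make all perfectly fair plans equally good, and then to lower $h$ at places where the algorithm has not looked.

\textbf{The instance.} Put $k=m=d-1$ and $\alpha_a=1/k$. Group $a$ has $n$ equally likely points, with posteriors $te_a+(1-t)e_d$ for $t\in\{1/n,\dots,n/n\}$. At $\gamma=0$, the feasible plans are the distributions on $\Gamma=\{1/n,\dots,n/n\}^k$ with uniform marginals. For $z\in[0,1]^k$, let $p(z)\in\Delta_d$ have first $k$ coordinates $z/k$. The posterior of the tuple $z\in\Gamma$ is $p(z)$.

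For $\eta>0$ and $F\subseteq\Gamma$ define
\[
\ell_z(p)=\sum_{a\le k}\Big(\frac{z_a^2}{2k}-z_ap_a\Big),\qquad h_0=\min_{z\in[0,1]^k}\ell_z,\qquad h_F=\min\Big(h_0,\ \min_{z\in F}\ell_z-\eta\Big).
\]
The coefficients of $p$ in $\ell_z$ lie in $[-1,0]$, so $h_0$ and $h_F$ are Lipschitz performance measures. Since $h_0(p(z))=\ell_z(p(z))=-\norm z_2^2/(2k)$ is a sum over coordinates, all feasible plans have the same loss $E_0$ under $h_0$. Under $h_F$, a plan $\pi$ has loss at most
\begin{equation}
\label{eq:drop}
E_0-\eta\,\pi(F).
\end{equation}

\textbf{What an evaluation reveals.} Let $t(p)$ be the Euclidean projection of $k(p_1,\dots,p_k)$ onto $[0,1]^k$. Completing the square gives $\ell_z(p)-h_0(p)\ge\norm{z-t(p)}_2^2/(2k)$. Say that $z$ is \emph{near} $p$ if $\norm{z-t(p)}_2^2<2k\eta$. If no point of $F$ is near $p$, then $h_F(p)=h_0(p)$.

The indicator of being near $p$ is at most $\exp\big(\frac k2-\frac1{4\eta}\norm{z-t(p)}_2^2\big)$. Also $\frac1n\sum_je^{-(j/n-t)^2/(4\eta)}\le\frac1n+2\sqrt{\pi\eta}$ for every $t$. So if $n\ge\eta^{-1/2}$, the fraction of $\Gamma$ that is near a given $p$ is at most
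\begin{equation}
\label{eq:near}
\big(\sqrt e\,(1+2\sqrt\pi)\sqrt\eta\big)^k\le(57\eta)^{k/2}=:\theta.
\end{equation}

Run a deterministic algorithm on $h_0$, and let $F$ consist of the points near none of its queries. The algorithm gives the same answer on $h_F$.

\textbf{Part (i).} Take $\eta=1/(8kn^2)$, so that at most one point of $\Gamma$ is near each query. With fewer than $n^k$ queries, $F$ is nonempty. By \eqref{eq:drop} for the uniform plan, $h_0$ and $h_F$ have different values of $E(0)$.

\textbf{Part (ii).} Take $\eta=5\eps$ and $n=\lceil\eta^{-1/2}\rceil$. With at most $1/(2\theta)$ queries, $F$ contains half of $\Gamma$. By \eqref{eq:drop} the two values of $E(0)$ differ by more than $2\eps$, so one of the answers is wrong.

For a randomised algorithm, let $F$ be a uniformly random translate, modulo $1$, of the diagonal of $\Gamma$. The uniform distribution on $F$ is a feasible plan, so the two values differ by at least $\eta$. Each point lies in $F$ with probability $n^{1-k}$. Hence a run on $h_0$ with $q$ queries differs from the run on $h_F$ with probability at most $qn\theta$. This probability must be at least $1/3$, which gives $q\ge1/(3n\theta)\ge(c/\eps)^{(k-1)/2}$.

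\textbf{Part (iii).} Keep $h_0$ and the parameters of part (ii), but in every group let $\rho_U=p(z)$ with $z$ uniform on $\Gamma$. Revealing $z$ is perfectly fair, so $E(\gamma)=\EE h_0(\rho_U)$ for all $\gamma$. If $Z$ has $K$ values, then by \eqref{eq:near},
\[
R_{h_0}(Z)-E(\gamma)=\frac1{2k}\,\EE\norm{z-\EE[z\mid Z]}_2^2\ge\eta(1-K\theta).
\]
This exceeds $\eps$ when $K\le1/(2\theta)$. \qed

\section{Proof Of Theorem \ref{thm:binary}}

We reduce from membership in the cut polytope. The input consists of rationals $\theta_{ij}=\theta_{ji}\in[0,1]$, for distinct $i,j\in[n]$. The question is whether some random $s\in\{\pm1\}^n$ has $\PP(s_i\ne s_j)=\theta_{ij}$ for all $i\ne j$. This is NP-hard: Pitowsky \cite{pit} proves it for the correlation polytope, which is linearly isomorphic to the cut polytope \cite{dl}.

\subsection{A Variance Inequality}

There will be $m=2n+1$ groups, named $0$ and $i^+,i^-$ for $i\in[n]$. Call a set of groups \emph{consistent} if it contains $0$ and exactly one of $i^+,i^-$ for each $i$. Consistent sets correspond to sign vectors. Put $w_i=4^i$ and $W=n16^n$, and define weights and positions by
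\[
\omega_0=W,\quad r_0=0,\qquad\omega_{i^\pm}=1,\quad r_{i^\pm}=\pm w_i .
\]
For a nonempty set $I$ of groups, let $V(I)=\min_{q\in\RR}\sum_{a\in I}\omega_a(r_a-q)^2$. The next lemma singles out the consistent sets. The sign of the $\lambda_{ab}$ is essential, since they will be multipliers for the fairness constraints.

\begin{lemma}
\label{lem:variance}
One can compute in polynomial time rationals $\varphi_a$ and $\lambda_{ab}\ge0$ such that, for every nonempty $I$,
\[
V(I)\ge\sum_{a\in I}\varphi_a+\sum_{\{a,b\}\subseteq I}\lambda_{ab},
\]
with equality if and only if $I$ is consistent.
\end{lemma}

\begin{proof}
Let $x_0,x_i,y_i$ be the indicators of $0,i^+,i^-\in I$. Put $s_i=x_i-y_i$ and $e_i=x_i+y_i-1$, so that $s_i^2+e_i^2=1$. The set $I$ is consistent exactly when $x_0=1$ and $e=0$. Let $M=\sum_iw_is_i$ and
\[
f=M^2+2\sum_iw_i^2e_i^2-\Big(\sum_iw_ie_i\Big)^2=\sum_iw_i^2+\sum_{i\ne j}w_iw_j(s_is_j-e_ie_j).
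\]
We have
\[
s_is_j-e_ie_j=-2(x_iy_j+y_ix_j)+x_i+y_i+x_j+y_j-1 .
\]
Therefore $P=\sum_iw_i^2(x_i+y_i)-f/(W+n)$ is a multilinear polynomial of degree at most two, with nonnegative quadratic coefficients.

Suppose that $x_0=1$. The total weight of $I$ is $W+n+\sum_ie_i\ge W$, and
\[
V(I)-P=\frac f{W+n}-\frac{M^2}{W+n+\sum_ie_i}.
\]
This vanishes if $e=0$. Otherwise let $j$ be the largest index with $e_j\ne0$. Then $|\sum_iw_ie_i|\le\frac43w_j$, so $f\ge M^2+\frac29w_j^2>M^2+3$. Since $M^2\le2\cdot16^n$,
\[
(W+n)(V(I)-P)>3-\frac{nM^2}W\ge1 .
\]

To handle $x_0=0$, let $c_0$ be the constant term of $P$, and let $\Lambda$ be one plus the sum of the absolute values of its coefficients. Put
\[
P'=P-c_0(1-x_0)-\Lambda(1-x_0)\sum_i(x_i+y_i).
\]
This polynomial has no constant term and has nonnegative quadratic coefficients. It equals $P$ when $x_0=1$. When $x_0=0$ and $I$ is nonempty, $P'<0\le V(I)$. Take $\varphi$ and $\lambda$ to be the coefficients of $P'$.
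\end{proof}

\subsection{The Reduction}

Define target overlaps, for $i\ne j$, by
\[
o_{0,i^\pm}=\tfrac12,\qquad o_{i^+i^-}=0,\qquad o_{i^+j^+}=o_{i^-j^-}=\tfrac12(1-\theta_{ij}),\qquad o_{i^+j^-}=\tfrac12\theta_{ij}.
\]
The program \eqref{eq:lp} demands the same overlap $1-\gamma$ from every pair of groups. We impose the different targets $o_{ab}$ by giving each pair a different amount of overlap at no cost.

\textbf{The instance.} Identify a posterior with a number $p\in[0,1]$, so that $h(p)=p(1-p)$. Let $\alpha_a=\omega_a/\Omega$ with $\Omega=W+2n$, and let $\kappa=\min(\gamma,1-\gamma)/m$. The points are arranged in \emph{sites}.

The \emph{active} site has one point from each group $a$. Its posterior is $\frac12+\tau r_a$, where $0<\tau\le4^{-n}/8$ is fixed below. Its mass under $\beta_a$ is $\kappa$ for $a=0$ and $\kappa/2$ otherwise.

There is also a \emph{passive} site for each set $J$ of groups that is the full set, a pair or a singleton. It has one point from each group of $J$. These points have a common posterior $p_J$ and a common mass, namely
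\begin{itemize}
\item $1-\gamma-\kappa$, if $J$ is the full set;
\item $\kappa(1-o_{ab})$, if $J=\{a,b\}$;
\item the remaining mass of group $a$, which is at least $\gamma-\kappa(m-1)>0$, if $J=\{a\}$.
\end{itemize}
The $p_J$ are distinct multiples of $\zeta=1/(4m^2)$ in $[0,\frac14]$. Posteriors in different sites thus differ by at least $\zeta$. The passive sites containing both $a$ and $b$ have total mass
\begin{equation}
\label{eq:free}
1-\gamma-\kappa o_{ab}.
\end{equation}

\textbf{A lower bound on the loss.} Put $v(\sigma)=\tau^{-2}\sum_{a\in I}\omega_a(\rho_{u_a}-\rho_\sigma)^2$. By \eqref{eq:linear} and the variance decomposition,
\begin{equation}
\label{eq:excess}
R_h(Z_\pi)=\EE h(\rho_U)+\frac{\tau^2}\Omega\sum_\sigma\pi(\sigma)v(\sigma).
\end{equation}
Let $\psi(u)=\varphi_a$ for the active point of group $a$, and $\psi(u)=-\frac12\sum_{b\in J\setminus\{a\}}\lambda_{ab}$ for its point in the passive site $J$. Fix a rational $\tau$ of polynomial bit length such that $\zeta^2/(2\tau^2)>\sum_u|\psi(u)|+\sum_{\{a,b\}}\lambda_{ab}$. We claim that every tuple satisfies
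\begin{equation}
\label{eq:dual}
v(\sigma)\ge\sum_{a\in I}\psi(u_a)+\sum_{\{a,b\}\subseteq I}\lambda_{ab}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\sigma$ lies in the active site, then $v(\sigma)=V(I)$. By Lemma \ref{lem:variance}, \eqref{eq:dual} holds, with equality exactly when $I$ is consistent.
\item If $\sigma$ lies in a passive site $J$, then $v(\sigma)=0$ and the right side is $-\frac12\sum_{a\in I,\,b\in J\setminus I}\lambda_{ab}\le0$. Equality holds when $I=J$.
\item If $\sigma$ meets two sites, then $v(\sigma)\ge\zeta^2/(2\tau^2)$, and \eqref{eq:dual} is strict.
\end{itemize}
Summing \eqref{eq:dual} against a feasible plan, and using $\lambda\ge0$, gives
\begin{equation}
\label{eq:vstar}
\sum_\sigma\pi(\sigma)v(\sigma)\ge v^*:=\sum_u\beta(u)\psi(u)+(1-\gamma)\sum_{\{a,b\}}\lambda_{ab}.
\end{equation}
The threshold is $\EE h(\rho_U)+\tau^2v^*/\Omega$. By Theorem \ref{thm:lp} and \eqref{eq:excess}, $E(\gamma)$ is at most the threshold exactly when some feasible plan attains equality in \eqref{eq:vstar}.

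\textbf{Completeness.} Suppose that a random sign vector realises $\theta$. Multiply it by an independent uniform sign, and let $\nu$ be the law of the corresponding consistent set. Then $\nu\{i^\pm\in I\}=\frac12$ and $\nu\{a,b\in I\}=o_{ab}$. Use the measure $\kappa\nu$ on active tuples, and turn each passive site into a single tuple carrying its full mass. This is a plan. By \eqref{eq:free}, all its overlaps equal $1-\gamma$. All its tuples are tight in \eqref{eq:dual}, so equality holds in \eqref{eq:vstar}.

\textbf{Soundness.} Suppose that a feasible plan attains equality. It then uses only tight tuples. None of them meets two sites, and the active ones are consistent. Let $\nu$ be its active part divided by $\kappa$. Every consistent set contains $0$, so $\nu$ is a probability distribution. By \eqref{eq:free} and feasibility, $\nu\{a,b\in I\}\ge o_{ab}$. For $i\ne j$, the four probabilities $\nu\{i^\pm,j^\pm\in I\}$ sum to $1$, and so do their four targets. All four inequalities are therefore equalities, and the sign vector defined by $\nu$ realises $\theta$. \qed

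\medskip
By Theorem \ref{thm:lp}, $E(\gamma)$ is the value of a basic solution with polynomially many nonzero entries, and so is a rational of polynomial bit length. An algorithm polynomial in the input size and in $\log(1/\eps)$ would therefore decide the problem. This justifies the remark following Theorem \ref{thm:binary}.

\section{Proof Of Theorem \ref{thm:log}}

We use a two-prover colouring game, whose symmetry under permutations of the colours was exploited in \cite{fhks}. For some $c_1>0$, it is NP-hard to distinguish $3$-colourable $5$-regular graphs from $5$-regular graphs in which every $3$-colouring leaves a fraction $c_1$ of the edges monochromatic \cite{fhks}.

In the game, one prover receives a uniform edge and returns a proper colouring of it. The other receives a uniform endpoint of that edge and returns a colour. They win if they agree on the endpoint. For graphs of the second kind, they win with probability at most $1-c_1/2$. By the parallel repetition theorem \cite{raz}, they then win $t$ parallel copies with probability at most $e^{-c_2t}$, for an absolute $c_2>0$.

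\textbf{The instance.} The groups are the question pairs $(e,v)$ of the repeated game, with equal weights. Here $e$ is a $t$-tuple of edges and $v$ is a $t$-tuple of their endpoints. By regularity, $e$ and $v$ are each uniform, on sets of sizes $M_1$ and $M_2$. Put $\ell=\frac12\log(M_1M_2)$. The group $(e,v)$ has $6^t$ equally likely points, one for each answer $\chi$ to $e$. The labels are the question-answer pairs of either prover. The posterior of the point $\chi$ gives probability $\frac12$ to each of the labels $(e,\chi)$ and $(v,\chi|_v)$. For fixed $t$ the instance has polynomial size.

\textbf{Colourable graphs.} Fix a proper colouring, and permute its colours separately in each of the $t$ copies. This gives $6^t$ tuples that involve all groups, and each point lies in exactly one of them. Each has posterior entropy $\log2+\ell$. Give them weight $(1-\gamma)6^{-t}$, and give each tuple of length one weight $\gamma6^{-t}$. This plan is feasible, so
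\[
E(\gamma)\le\log2+(1-\gamma)\ell .
\]

\textbf{Graphs far from colourable.} Fix a tuple $\sigma$ and put $s=\alpha(I)$. Draw $(e,v)$ uniformly from $I$, let $\chi$ be the point of $\sigma$ in that group, and let $\xi=\chi|_v$. Then
\[
H(\rho_\sigma)-\log2=\tfrac12\big(H(e)+H(v)+H(\chi\mid e)+H(\xi\mid v)\big).
\]
Each value of $e$ has probability at most $1/(sM_1)$, so $H(e)\ge\log(sM_1)$. Likewise $H(v)\ge\log(sM_2)$.

Let the provers answer independently, according to the conditional laws of $\chi$ given $e$ and of $\xi$ given $v$ (arbitrarily where these are undefined). Their questions lie in $I$ with probability $s$, and they win if both give the answers prescribed by $\sigma$. By Jensen's inequality,
\[
e^{-c_2t}\ge s\,\EE\big[\PP(\chi\mid e)\,\PP(\xi\mid v)\big]\ge s\,e^{-H(\chi\mid e)-H(\xi\mid v)} .
\]
With $\ell'=\ell+c_2t/2$, we obtain $H(\rho_\sigma)-\log2\ge\ell'+\frac32\log s$. The left side is nonnegative and $s\le1$, so
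\[
H(\rho_\sigma)-\log2\ge s\big(\ell'+\tfrac32\log s\big)\ge s\ell'-1 .
\]
Every feasible plan satisfies $\sum_\sigma\pi(\sigma)\alpha(I)=1$ and
\[
\sum_\sigma\pi(\sigma)\alpha(I)^2=\sum_{a,b}\alpha_a\alpha_b\,\pi\{a,b\in I\}\ge1-\gamma .
\]
Theorem \ref{thm:lp} now gives $E(\gamma)\ge\log2+(1-\gamma)\ell'-1$. The two cases differ by at least $(1-\gamma)c_2t/2-1$, which exceeds any given constant for a large enough fixed $t$. \qed

\end{document}
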